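# Exact Convex Formulations of Piecewise Polynomial Duals: Tight Lower Bounds and a Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix and Agarwal approximate the dual of the linear programming relaxation of a continuous MRF by dual variables with $K$ polynomial pieces of degree $d$. A clique of $r$ variables then splits into $K^r$ subproblems. We ask how far auxiliary variables can reduce this number, when the clique must be described exactly by convex semialgebraic constraints of bounded dimension. For $d\ge4$, order $K^r$ constraints are necessary for a class of potentials that includes the square of any linear filter with $r$ nonzero coefficients. For the pairwise quadratic prior we find the degree at which the obstruction begins. Order $K^2$ constraints are necessary for every $d\ge2$, while $O(K\log K)$ linear and second-order cone constraints suffice for $d=1$, which is the relaxation of Zach and Kohli.

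## 1 Introduction

MAP inference in a Markov random field (MRF) with real-valued states is the problem

$$\min_{\mathbf x}\ \sum_i f_i(x_i)+\sum_\alpha f_\alpha(\mathbf x_\alpha),\tag{F}$$

where $\alpha$ runs over the cliques. In the dual of its local marginal polytope relaxation [10], the unknowns are functions $\lambda_{\alpha,i}$ of one variable, and each clique contributes the term

$$q_\alpha(\boldsymbol\lambda)=\inf_{\mathbf x_\alpha}\Big[f_\alpha(\mathbf x_\alpha)+\sum_{i\in\alpha}\lambda_{\alpha,i}(x_i)\Big].\tag{1}$$

Fix and Agarwal [7] restrict each $\lambda_{\alpha,i}$ to $K$ polynomial pieces of degree $d$. For a fixed Lipschitz model and $d\ge1$, they show that this loses $O(1/(dK))$. The price is that (1) becomes a minimum over $K^{|\alpha|}$ grid cells. They recommend the level $d=1$, which is equivalent to the relaxation of Zach and Kohli [16], because they can smooth it. They name the truncated $L_1$ and $L_2$ priors as the cases to pursue.

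Structured priors sometimes allow much smaller programs. For $K$ discrete labels, Zach and Häne [15] give a linear program of size $O(mK)$ per edge when the prior has $m$ linear segments. For the quadratic prior this is still of order $K^2$. For total variation, Bauermeister et al. [3] use a reduced dual with one Lipschitz piecewise polynomial per edge, and its size is linear in $K$ at every fixed degree. One might therefore hope that simple potentials never require all $K^{|\alpha|}$ cells.

In this paper we show that they do. We allow any number of auxiliary variables and linear equations, together with arbitrary convex semialgebraic constraints of bounded dimension. We require that these describe the term (1) exactly. With $d$ and $r=|\alpha|$ fixed, and pieces of unit length, the least number of constraints is as follows.

| Potential | Degree | Constraints | |
|---|---|---|---|
| $\min\{(x-y)^2,\tau^2\}$, integer $1\le\tau\le K$ | $d\le1$ | $O(K\log K)$ and $\Omega(K)$ | Theorem 1 |
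| the same | $d\ge2$ | $\Theta(K\tau)$ | Theorem 2 |
| $\psi(c_1x_1+\dots+c_rx_r)$ | $d\ge4$ | $\Theta(K^r)$ | Theorem 3 |

In the last row, $\psi$ is semialgebraic and $C^2$ with $\psi''>0$, and every $c_a$ is nonzero. The choice $\tau=K$ gives the untruncated quadratic prior. We know of no earlier superlinear lower bound for these potentials in this hierarchy.

Our lower bounds start from the factorization theorem of Yannakakis [14] and of Gouveia, Parrilo and Thomas [9]. From Scheiderer [13] and Fawzi [6] we take the idea of choosing the factors semialgebraically and rescaling near a generic point. Those two papers rule out semidefinite formulations of certain sets, and Averkov [1] and Saunderson [12] rule out formulations by small cones. Here a formulation by small constraints always exists, and the task is to count them. We do so by making a dual variable very large on one piece and tracking which constraints can follow it. The upper bound builds on Goemans' use of comparator networks [8].

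Section 2 defines the model. Sections 3, 4 and 5 treat pieces of degree one, two and four. Section 6 discusses the consequences and limits of the results. Three lemmas are proved in Appendix A.

### 1.1 Preliminaries

We fix one clique with $r\ge2$ variables and drop the index $\alpha$. Each variable ranges over $[0,K)$, where $K\ge2$. This interval is divided into $I_j=[j,j+1)$ for $0\le j<K$, and the *cell* $\mathbf k=(k_1,\dots,k_r)$ is $\prod_a I_{k_a}$. As in [7], $\Lambda^{(d),K}$ is the space of functions that are polynomials of degree at most $d$ on each $I_j$, with no continuity imposed between pieces. The potential $f:[0,K)^r\to\mathbb R$ is always bounded and semialgebraic. We write

$$f_\tau(x,y)=\min\{(x-y)^2,\tau^2\}.$$

We use the following standard facts [4,5]. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and its boundary is nowhere dense. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set satisfies a nonzero polynomial equation, and it is analytic off the zero set of a nonzero polynomial.

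## 2 Convex formulations of a clique

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_r)$, define the *slack* $S_{\boldsymbol\lambda}(\mathbf x)=f(\mathbf x)+\sum_a\lambda_a(x_a)$ and the convex set

$$\mathcal C^{(d),K}(f)=\{\boldsymbol\lambda\in(\Lambda^{(d),K})^r:\ S_{\boldsymbol\lambda}\ge0\text{ on }[0,K)^r\}.$$

The inequality $q_\alpha(\boldsymbol\lambda)\ge t$ says exactly that $(\lambda_1-t,\lambda_2,\dots,\lambda_r)$ lies in this set. Describing (1) in a convex program therefore amounts to describing $\mathcal C^{(d),K}(f)$.

A *formulation* is a representation

$$\mathcal C^{(d),K}(f)=\pi(Z),\qquad Z=\{z\in\mathbb R^m:\ A_\ell(z)\in C_\ell,\ \ell=1,\dots,N\},\tag{2}$$

where $\pi$ and the $A_\ell$ are affine maps and each $C_\ell\subseteq\mathbb R^{s_\ell}$ is convex and semialgebraic. We call $s_\ell$ the *width* of the $\ell$-th constraint. Linear inequalities, second-order cones and semidefinite blocks are all allowed.

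Linear equations cost nothing, since they can be eliminated. In particular, setting leading coefficients to zero turns a formulation for degree $d$ into one for any lower degree, with the same widths.

The decomposition in [7] corresponds to one constraint of width $r(d+1)$ per cell. Grouping the cells into cubes of side $b\le K$ gives $\lceil K/b\rceil^r$ constraints of width at most $rb(d+1)$. For fixed $d$ and $r$, all these formulations satisfy

$$\sum_\ell(s_\ell+1)^r=O(K^r).\tag{3}$$

Our lower bounds are on this same sum. They use the following version of the factorization theorem.

**Lemma 1.** *Given a formulation (2), there are vector spaces $W_1,\dots,W_N$ of bounded semialgebraic functions on $[0,K)^r$, with $\dim W_\ell\le s_\ell+1$, such that every $\boldsymbol\lambda\in\mathcal C^{(d),K}(f)$ has a decomposition*

$$S_{\boldsymbol\lambda}=h_1+\dots+h_N,\qquad h_\ell\in W_\ell,\quad h_\ell\ge0.$$

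*Proof.* Replace each $C_\ell$ by $A_\ell(Z)$, which leaves $Z$ unchanged. A relative interior point of $Z$ now maps into the relative interior of every $C_\ell$ [11, Theorem 6.6].

Fix $\mathbf x$. The affine function $z\mapsto S_{\pi(z)}(\mathbf x)$ is nonnegative on $Z$. Minimize it over $(z,w)\in\mathbb R^m\times\prod_\ell C_\ell$ subject to $A_\ell(z)=w_\ell$. The infimum is finite and there is a feasible relative interior point, so Lagrange multipliers exist [11, Theorem 28.2]. They give affine functions $g_{\ell,\mathbf x}$, nonnegative on $C_\ell$, with

$$S_{\pi(z)}(\mathbf x)=\sum_\ell g_{\ell,\mathbf x}(A_\ell(z))\quad\text{for all }z.$$

Select their coefficients semialgebraically in $\mathbf x$. Let $W_\ell$ be spanned by the functions $\mathbf x\mapsto g_{\ell,\mathbf x}(A_\ell(z))$ for $z\in Z$. Each of these is a linear combination of the $s_\ell+1$ coefficients of $g_{\ell,\mathbf x}$. Each lies between $0$ and $S_{\pi(z)}$, and so is bounded. ∎

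Differences of nonnegative slacks include the indicator functions of the $K$ sets $\{x_1\in I_j\}$. Hence every formulation satisfies $\sum_\ell(s_\ell+1)\ge K$.

## 3 Piecewise linear dual variables

For $d\le1$ and the truncated quadratic prior, this trivial bound is attained up to a logarithm. We need a variant of Goemans' construction [8], which is proved in the Appendix.

**Lemma 2.** *Consider the triples of real sequences $(P_i)_{i=0}^m$, $(Q_j)_{j=0}^n$, $(H_k)_{k=0}^{m+n}$ such that $H$ is convex and $P_i+Q_j\ge H_{i+j}$ for all $i,j$. They form the projection of a polyhedron with $O((m+n+2)\log(m+n+2))$ inequalities.*

This lemma handles conditions at grid points. With linear pieces, the minimum of the slack can also lie between grid points, which gives order $K^2$ nonlinear conditions. We show that those on a common antidiagonal can share their nonlinear part.

**Theorem 1.** *For $d\le1$ and every $\tau>0$, the set $\mathcal C^{(d),K}(f_\tau)$ has a formulation with $O(K\log K)$ linear inequalities and $O(K)$ constraints of the form $u\ge\omega^2$.*

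*Proof.* We may take $d=1$. Write $\lambda_a^j$ for the affine piece of $\lambda_a$ on $I_j$, extended to $[j,j+1]$. The slack is nonnegative if and only if $\inf\lambda_1+\inf\lambda_2+\tau^2\ge0$ and

$$(x-y)^2+\lambda_1^i(x)+\lambda_2^j(y)\ge0\quad\text{on every closed cell }(i,j).$$

The first condition takes $O(K)$ linear inequalities. The function in the second is affine in the direction $(1,1)$, so it is enough to test it on the sides of the cell.

By symmetry, we treat only the sides on which $x$ is an integer. For $0\le i\le K$, introduce a variable $p_i$ bounded above by the values at $i$ of the adjacent pieces of $\lambda_1$. It remains to express

$$T_{ij}(y):=(i-y)^2+p_i+\lambda_2^j(y)\ge0\quad\text{for all }i,j\text{ and }y\in[j,j+1].\tag{4}$$

Give the pair $(i,j)$ the class $c=(i+j,\ i\bmod2)$. There are $O(K)$ classes. We claim that (4) holds if and only if there are numbers $\omega_c,u_c,v_c$ with

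$$\omega_c^2\le u_c\le1,\qquad(1-\omega_c)^2\le v_c\le1,\tag{5}$$

$$T_{ij}(j)\ge u_c,\qquad T_{ij}(j+1)\ge v_c\qquad\text{for all }(i,j)\text{ of class }c.\tag{6}$$

Suppose (5) and (6) hold. Since $T_{ij}$ is a monic quadratic, for $\eta\in[0,1]$ we have

$$T_{ij}(j+\eta)=(1-\eta)T_{ij}(j)+\eta T_{ij}(j+1)-\eta(1-\eta)\ge(\eta-\omega_c)^2\ge0.$$

Conversely, suppose (4) holds. Two distinct pairs of one class can be written $(i,j)$ and $(i',j')$ with $i'\ge i+2$ and $j'\le j-2$. For $y\in[j,j+1]$ and $y'\in[j',j'+1]$,

$$T_{ij}(y)+T_{i'j'}(y')=T_{i'j}(y)+T_{ij'}(y')+2(i'-i)(y-y')\ge4.$$

So at most one pair in each class has $\min T_{ij}<1$. If there is such a pair, let $j+\omega_c$ be its minimizer on $[j,j+1]$. Then $T_{ij}(j+\eta)\ge(\eta-\omega_c)^2$ for $\eta\in[0,1]$. If there is none, let $\omega_c=0$. In both cases $u_c=\omega_c^2$ and $v_c=(1-\omega_c)^2$ satisfy (5) and (6). This proves the claim.

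The first inequality in (6) can be written

$$[p_i+2i^2]+[\lambda_2^j(j)+2j^2]\ge(i+j)^2+u_c.$$

Fix the parities of $i$ and $j$. The right side is then a sequence indexed by $\lfloor i/2\rfloor+\lfloor j/2\rfloor$. By (5), its second differences are at least $8-2>0$, so Lemma 2 applies. The second inequality in (6) is handled in the same way, with the point $j+1$ in place of $j$. Eight applications of Lemma 2 thus express all of (6). ∎

## 4 Piecewise quadratic dual variables

One more degree removes this saving.

**Theorem 2.** *Let $r=2$ and $d\ge2$, let $f$ be bounded and semialgebraic, and let $\mathcal Q$ be the set of cells on which $f(x,y)=(x-y)^2$. Every formulation of $\mathcal C^{(d),K}(f)$ satisfies*

$$\sum_\ell(s_\ell+1)^2\ge|\mathcal Q|.$$

The proof uses a slack that has a very narrow valley close to one side of a cell. The next lemma, proved in the Appendix, says that a bounded summand contributes almost nothing on that side.

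**Lemma 3.** *Let $W$ be a finite-dimensional space of bounded semialgebraic functions on $(0,1)\times(j,j+1)$. There are a point $y_*\in(j,j+1)$ and a finite set $E\subset\mathbb R$ such that $L(w)=\lim_{\xi\downarrow0}w(\xi,y_*)$ exists for all $w\in W$, and the following holds. If $\theta<j$, $\theta\notin E$, and $(m_\kappa)_{\kappa\ge1}$ is a uniformly bounded family in $W$ with*

$$0\le m_\kappa(\xi,y)\le\kappa^{-1}\big(\kappa\xi-(y-\theta)\big)^2,$$

*then $\kappa L(m_\kappa)\to0$ as $\kappa\to\infty$.*

*Proof of Theorem 2.* Take the spaces of Lemma 1 and put $W=\sum_\ell W_\ell$. Say that $W_\ell$ *owns* column $i$ if it contains a nonzero function that vanishes outside $I_i\times[0,K)$. Nonzero functions with disjoint supports are linearly independent, so $W_\ell$ owns at most $\dim W_\ell$ columns. Let $U_i$ be the sum of the spaces that own column $i$. Then

$$\sum_i\dim U_i\le\sum_\ell(\dim W_\ell)^2\le\sum_\ell(s_\ell+1)^2.$$

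Fix $i$ and let $R=\{j:(i,j)\in\mathcal Q\}$. It suffices to show that $\dim U_i\ge|R|$.

Write $x=i+\xi$. For each $j\in R$, apply Lemma 3 to the restriction of $W$ to the interior of the cell $(i,j)$. This gives a point $y_j$, a finite set $E_j$ and a functional $L_j$. For each $j\in R$ we will find $h\in U_i$ with

$$L_j(h)>0,\qquad L_k(h)=0\quad\text{for all }k\in R\text{ with }k<j.\tag{7}$$

These $|R|$ functions form a triangular system, so they are linearly independent.

Fix $j\in R$. Choose $\theta<j$ outside $E_j$ and larger than every $y_k$ with $k<j$. Put $t_j=\theta$, and $t_k=y_k$ for $k<j$. For $\kappa\ge1$, define

$$\lambda_1(i+\xi)=(\kappa-1)\xi^2+2(\theta-i)\xi\qquad(0\le\xi<1),$$

$$\lambda_2(y)=\kappa^{-1}(y-t_k)^2-(y-i)^2\qquad(y\in I_k,\ k\in R,\ k\le j).$$

On the cells $(i,k)$ with $k\in R$ and $k\le j$, the slack is

$$S_\kappa(i+\xi,y)=\kappa^{-1}\big(\kappa\xi-(y-t_k)\big)^2+2(\theta-t_k)\xi\ \ge0.\tag{8}$$

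Set all remaining pieces of $\lambda_1$ and $\lambda_2$ equal to a constant $B$. The pieces defined above are bounded below uniformly in $\kappa$. Hence one sufficiently large $B$ makes $S_\kappa\ge0$ everywhere, for all $\kappa$. Outside column $i$, the slack $S_\kappa$ is bounded uniformly in $\kappa$.

Decompose $S_\kappa$ by Lemma 1 and write $S_\kappa=h_\kappa+m_\kappa$, where $h_\kappa\in U_i$ collects the summands from spaces that own column $i$. On every other $W_\ell$, the supremum of $|h|$ outside column $i$ is a norm. By finite dimensionality, it is equivalent to the full supremum norm. Each summand lies between $0$ and $S_\kappa$, so $m_\kappa$ is bounded everywhere, uniformly in $\kappa$.

For $k\in R$ with $k<j$, equation (8) gives $L_k(S_\kappa)=0$, and therefore $L_k(h_\kappa)=0$. On the cell $(i,j)$, it shows that $m_\kappa$ satisfies the hypothesis of Lemma 3. Therefore

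$$\kappa L_j(h_\kappa)=(y_j-\theta)^2-\kappa L_j(m_\kappa)\longrightarrow(y_j-\theta)^2>0,$$

and $h_\kappa$ satisfies (7) for large $\kappa$. ∎

**Corollary 1.** *Fix $d\ge2$ and $s\ge2(d+1)$. For integers $1\le\tau\le K$, the least number of constraints of width at most $s$ in a formulation of $\mathcal C^{(d),K}(f_\tau)$ is $\Theta(K\tau)$.*

*Proof.* The set $\mathcal Q$ contains the cells with $|i-j|\le\tau-1$, and there are $K(2\tau-1)-\tau(\tau-1)\ge K\tau$ of them. For the upper bound, use one constraint for each cell with $|i-j|\le\tau$. On all other cells $f_\tau=\tau^2$. These are covered by the necessary condition $\inf\lambda_1+\inf\lambda_2+\tau^2\ge0$, which takes $O(K)$ constraints. ∎

## 5 Piecewise quartic dual variables

With quartic pieces we can treat larger cliques, and potentials that are not quadratic. Call a cell *coupled* if $f$ is $C^2$ on its interior and there are signs $\sigma_a=\pm1$ such that, throughout that interior,

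$$\sigma_a\sigma_b\,\partial_a\partial_bf>0\quad\text{for all }a\ne b.$$

For $r=2$ this only asks that the mixed derivative not vanish. Every cell is coupled for $f(\mathbf x)=\psi(\mathbf c^\top\mathbf x)$ when $\psi$ is $C^2$, $\psi''>0$ and all $c_a\neq0$. One example is the second-order prior $(x_1-2x_2+x_3)^2$.

**Theorem 3.** *Let $r\ge2$ and $d\ge4$, and let $f$ be bounded and semialgebraic. In every formulation of $\mathcal C^{(d),K}(f)$, the sum $\sum_\ell(s_\ell+1)^r$ is at least the number of coupled cells.*

When all cells are coupled, this matches (3). The proof places a small copy of the following polynomial inside one cell. The polynomial is constructed in the Appendix.

**Lemma 4.** *Suppose that $\sigma_a\sigma_b\beta_{ab}>0$ for all $a<b$, for some signs $\sigma_a$. There are univariate quartics $P_a$ with positive leading coefficients such that*

$$G(\mathbf u)=\sum_{a<b}\beta_{ab}u_au_b+\sum_aP_a(u_a)$$

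*is strictly positive on $\mathbb R^r$, but is not a sum $G_1+\dots+G_r$ of nonnegative polynomials with each $\partial_a^2G_a$ constant.*

*Proof of Theorem 3.* Suppose the sum is smaller, and take the spaces $W_\ell$ of Lemma 1.

*Choosing a cell.* For an offset $\mathbf v\in(0,1)^r$, define the union of segments

$$X_{a,j}(\mathbf v)=\{\mathbf x\in[0,K)^r:\ x_a\in I_j,\ \ x_b-v_b\in\mathbb Z\text{ for all }b\ne a\}.$$

Say that $W_\ell$ *owns* $(a,j)$ at $\mathbf v$ if some $h\in W_\ell$ vanishes on $X_{a,j'}(\mathbf v)$ for all $j'\ne j$, but not identically on $X_{a,j}(\mathbf v)$. As before, for each $a$ and $\mathbf v$ there are at most $\dim W_\ell$ such $j$.

Ownership is a semialgebraic condition on $\mathbf v$. So there is a nonempty open box $O$ of offsets on which it does not depend on $\mathbf v$. We may also assume that all functions in all the $W_\ell$ are analytic on every $\mathbf k+O$.

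Each $W_\ell$ owns all of $(1,k_1),\dots,(r,k_r)$ for at most $(s_\ell+1)^r$ cells $\mathbf k$. Hence there is a coupled cell $\mathbf k$ such that every $W_\ell$ has a direction $a=a(\ell)$ for which it does not own $(a,k_a)$.

For this $a$ and $\mathbf v\in O$, let $Y_a(\mathbf v)=\bigcup_{j\ne k_a}X_{a,j}(\mathbf v)$. If $h\in W_\ell$ vanishes on $Y_a(\mathbf v)$, then it vanishes on the segment through $\mathbf k+\mathbf v$ in direction $a$. By finite dimensionality,

$$|\partial_a^2h(\mathbf k+\mathbf v)|\le C\sup_{Y_a(\mathbf v)}|h|\qquad\text{for all }h\in W_\ell.\tag{9}$$

The least such $C$ is a finite semialgebraic function of $\mathbf v$. After shrinking $O$, a single $C$ therefore works for all $\ell$ and all $\mathbf v\in O$. Fix $\bar{\mathbf v}\in O$ and put $\bar{\mathbf x}=\mathbf k+\bar{\mathbf v}$.

*Choosing the dual variables.* Apply Lemma 4 with $\beta_{ab}=\partial_a\partial_bf(\bar{\mathbf x})$. By Taylor's theorem, there are univariate quadratics $\phi_a$ with

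$$f(\mathbf x)=\sum_a\phi_a(x_a)+\sum_{a<b}\beta_{ab}(x_a-\bar x_a)(x_b-\bar x_b)+\rho(\mathbf x),$$

where $\rho$ is bounded and $\rho(\mathbf x)=o(|\mathbf x-\bar{\mathbf x}|^2)$. For $0<\epsilon\le1$, set

$$\lambda_a(x_a)=\epsilon^2P_a\big((x_a-\bar x_a)/\epsilon\big)-\phi_a(x_a)\quad\text{on }I_{k_a},$$

and $\lambda_a=B$ elsewhere. On the cell $\mathbf k$, the slack is

$$S_\epsilon(\mathbf x)=\epsilon^2G\big((\mathbf x-\bar{\mathbf x})/\epsilon\big)+\rho(\mathbf x).\tag{10}$$

Since $G(\mathbf u)\ge c(|\mathbf u|^2+|\mathbf u|^4)$ for some $c>0$, this is nonnegative for small $\epsilon$. The $P_a$ are bounded below, so a large $B$ independent of $\epsilon$ makes the slack nonnegative on the other cells as well.

We need two upper bounds on $S_\epsilon$. First, $\sup S_\epsilon=O(\epsilon^{-2})$. Second, there is a constant $B'$ such that, for every $a$ and every fixed $\mathbf u\in\mathbb R^r$,

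$$\limsup_{\epsilon\to0}\ \sup_{Y_a(\bar{\mathbf v}+\epsilon\mathbf u)}S_\epsilon\le B'.\tag{11}$$

Indeed, on this set each coordinate $x_b$ either lies outside $I_{k_b}$, where $\lambda_b=B$, or equals $\bar x_b+\epsilon u_b$, where $\lambda_b\to-\phi_b(\bar x_b)$. In particular, $B'$ does not depend on $\mathbf u$.

*Passing to the limit.* Write $S_\epsilon=\sum_\ell h_{\ell,\epsilon}$ by Lemma 1, and let

$$\hat h_{\ell,\epsilon}(\mathbf u)=\epsilon^{-2}h_{\ell,\epsilon}(\bar{\mathbf x}+\epsilon\mathbf u).$$

These functions are nonnegative, and by (10) their sum tends to $G$ locally uniformly.

We have $\sup h_{\ell,\epsilon}=O(\epsilon^{-2})$, and $W_\ell$ is finite-dimensional. So the fifth derivatives of $h_{\ell,\epsilon}$ near $\bar{\mathbf x}$ are $O(\epsilon^{-2})$, and those of $\hat h_{\ell,\epsilon}$ are $O(\epsilon)$. On bounded sets, $\hat h_{\ell,\epsilon}$ is therefore within $O(\epsilon)$ in the $C^2$ norm of its quartic Taylor polynomial at $0$. These Taylor polynomials are bounded on the unit ball. Along a subsequence, each $\hat h_{\ell,\epsilon}$ thus converges locally in $C^2$ to a nonnegative polynomial $\hat h_\ell$, and $\sum_\ell\hat h_\ell=G$.

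For $a=a(\ell)$, (9) and (11) give $|\partial_a^2\hat h_\ell(\mathbf u)|\le CB'$ for every $\mathbf u\in\mathbb R^r$. A bounded polynomial is constant. The polynomials $G_a=\sum_{\ell:\,a(\ell)=a}\hat h_\ell$ now contradict Lemma 4. ∎

## 6 Discussion

The error bound of [7] treats $d$ and $K$ symmetrically, but the size of an exact formulation does not. For the quadratic prior, passing from $d=1$ to $d=2$ improves that bound by a constant factor, while the number of constraints rises from nearly linear to quadratic in $K$. This gives a reason to prefer $d=1$ that is independent of smoothing. For $d\ge4$ and potentials whose cells are all coupled, the cell-by-cell decomposition is already optimal, up to a factor depending on $d$ and $r$.

The lower bounds concern exact semialgebraic descriptions of a single clique, and their proofs use dual variables with arbitrarily large coefficients. They do not bound the time needed to evaluate (1). They also leave room for approximate formulations, for restricted duals such as that of [3], and for formulations tailored to given unary terms.

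Several cases remain open. For $d\le3$ we have treated only the pairwise quadratic prior and its truncations. For $r\ge3$ we do not know whether the sign condition in Theorem 3 can be weakened to connectedness of the graph of nonzero mixed derivatives. Finally, we do not claim that the logarithm in Theorem 1 is necessary.

## A Proofs

**Proof of Lemma 2.** Batcher's network [2] merges sorted lists of lengths $m$ and $n$ using $O((m+n+2)\log(m+n+2))$ comparators. Following [8], put a variable on every wire. Replace each comparator, with inputs $(s,t)$ and outputs $(s',t')$, by

$$s'+t'=s+t,\qquad s'\le s,\qquad s'\le t.$$

Introduce sequences $P'\le P$ and $Q'\le Q$ with $P'_0+Q'_0=H_0$. Use their increments as the two input lists. Require the outputs to be $h_k=H_k-H_{k-1}$, with $h_1\le\dots\le h_{m+n}$.

In any solution, $(s,t)$ is a convex combination of $(s',t')$ and $(t',s')$. So the input vector is a convex combination of permutations of $h$. Any $i+j$ inputs therefore sum to at least $h_1+\dots+h_{i+j}$. This gives $P_i+Q_j\ge H_{i+j}$.

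Conversely, fix a convex $H$, and let $D$ be the polyhedron of pairs $(P,Q)$ that extend to a solution. Take any monotone lattice path from $(0,0)$ to $(m,n)$, and choose $P',Q'$ with $P'_i+Q'_j=H_{i+j}$ along it. Their increments are complementary subsequences of $h$, so they are sorted and the true comparators merge them into $h$. Hence $(P',Q')\in D$.

Let $\sum_i\mu_iP_i+\sum_j\nu_jQ_j$ be bounded below on $D$. The set $D$ is closed under adding nonnegative vectors and under $(P,Q)\mapsto(P+c,Q-c)$. So $\mu$ and $\nu$ are nonnegative and have equal sums. The northwest corner rule gives a matrix $\gamma\ge0$ with marginals $\mu,\nu$, supported on a monotone lattice path. At the corresponding point of $D$, the functional equals $\sum_{i,j}\gamma_{ij}H_{i+j}$. Its value at any $(P,Q)$ satisfying all the inequalities $P_i+Q_j\ge H_{i+j}$ is at least as large. Such a pair cannot be strictly separated from $D$, so it belongs to $D$. ∎

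**Proof of Lemma 3.** We first obtain Puiseux expansions in $\xi$, with $y$ as a parameter. Each element $w$ of a basis of $W$ satisfies a squarefree polynomial equation $\Pi(\xi,y,w)=0$. Let $\Delta(\xi,y)$ be the product of the leading coefficients and discriminants in $w$ of these equations, and of a nonzero polynomial off whose zeros the basis is continuous. Write $\Delta=\xi^a\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$, and choose $y_*$ with $\Delta_1(0,y_*)\ne0$.

On a small complex bidisc around $(0,y_*)$, the roots of each $\Pi$ can branch or have poles only along $\xi=0$. For a suitable integer $e\ge1$, they are therefore meromorphic in $(\xi^{1/e},y)$. By continuity, each basis element agrees with one root for small $\xi>0$ and real $y$ near $y_*$. Boundedness excludes a pole in that root. Thus, on a compact interval $J$ around $y_*$, every $w\in W$ satisfies

$$w(\xi,y)=\sum_{n=0}^ec_n[w](y)\,\xi^{n/e}+O\big(\|w\|_\infty\,\xi^{1+1/e}\big)\tag{12}$$

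uniformly as $\xi\downarrow0$. The coefficients $c_n[w]$ are linear in $w$ and analytic near $J$. As successive limits of semialgebraic functions, they are also semialgebraic. In particular, $L(w)=c_0[w](y_*)$ exists.

Let $V$ be the finite-dimensional span of these coefficients. Let $\mathbb F$ be the field they generate over $\mathbb R(y)$, inside the field of functions meromorphic near $J$. This is a finite extension, so only finitely many places $y=\theta$ ramify in it. Let $E$ be the set of such real $\theta$. For $\theta\notin E$, the element $y-\theta$ is a uniformizer of a discrete valuation of $\mathbb F$. By Eisenstein's criterion, $T^e-(y-\theta)$ is irreducible over $\mathbb F$. For $\theta<j$ outside $E$, it follows that

$$(y-\theta)^{n/e},\quad 0\le n<e,\quad\text{are linearly independent over }\mathbb F.\tag{13}$$

Now take $\theta$ and $m_\kappa$ as in the lemma, and define

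$$F_\kappa(u,y)=\sum_{n=0}^e\kappa^{1-n/e}\,c_n[m_\kappa](y)\,u^{n/e}.$$

Since the $m_\kappa$ are uniformly bounded, (12) gives

$$\kappa\,m_\kappa(u/\kappa,y)=F_\kappa(u,y)+O(\kappa^{-1/e})$$

for $y\in J$ and bounded $u>0$. The left side lies between $0$ and $(u-(y-\theta))^2$. So the $F_\kappa$ are bounded on $(0,1]\times J$, and they lie in a fixed finite-dimensional space. Any limit point as $\kappa\to\infty$ has the form

$$F(u,y)=\sum_{n=0}^eb_n(y)u^{n/e},\qquad b_n\in V,$$

and satisfies $0\le F(u,y)\le(u-(y-\theta))^2$ for all $u>0$ and $y\in J$.

In particular, $F(y-\theta,y)=0$ on $J$. By (13), this forces $b_n=0$ for $0<n<e$, so $F$ is affine in $u$. An affine function that is nonnegative on $u>0$ and vanishes at $u=y-\theta>0$ is zero. Hence $F_\kappa\to0$. Its constant coefficient at $y_*$ is $\kappa L(m_\kappa)$, which therefore tends to zero. ∎

**Proof of Lemma 4.** The statement is unchanged if a variable is multiplied by a nonzero constant. Writing $\beta_{ba}=\beta_{ab}$, we may therefore assume that all $\beta_{ab}\ge1$. For each $a$ in turn, rescale $u_a$ so that $\min_{b\ne a}\beta_{ab}=1$. This keeps every coefficient at least $1$, and it does not alter a coefficient that already equals $1$. Afterwards each $a$ has a partner $b\ne a$ with $\beta_{ab}=1$.

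Let $\delta=1/(10r)$ and

$$g(\mathbf u)=1-\sum_au_a+\sum_{a<b}\beta_{ab}u_au_b,\qquad G(\mathbf u)=g(\mathbf u)+\delta+M\sum_au_a^2(1-u_a)^2.$$

At a point of $\{0,1\}^r$ with $n$ ones, $g\ge(n-1)(n-2)/2\ge0$. The last sum in $G$ is positive at all other points and grows like $|\mathbf u|^4$. So $G>0$ everywhere once $M>0$ is large enough.

Suppose that $G=\sum_aG_a$, where $G_a\ge0$ and $\partial_a^2G_a=2\gamma_a$ is constant. Fix $a$ and its partner $b$, and let $\mathbf e_a,\mathbf e_b$ be the unit vectors. At $\mathbf e_a$, $\mathbf e_b$ and $\mathbf e_a+\mathbf e_b$ we have $G=\delta$, and hence $G_a\le\delta$. Taking second differences in direction $a$ along two parallel lines gives

$$\gamma_a/2=G_a(\mathbf e_b)+G_a(\mathbf e_a+\mathbf e_b)-2G_a(\mathbf e_a/2+\mathbf e_b)\le2\delta,$$

$$G_a(\mathbf 0)=2G_a(\mathbf e_a)-G_a(2\mathbf e_a)+2\gamma_a\le10\delta.$$

Summing over $a$ yields $1+\delta=G(\mathbf 0)\le10r\delta=1$, a contradiction. ∎
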